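# Support Vectors with Small Multipliers Count Exponentially Little in Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the error of a support vector machine (SVM) by a weighted count of its support vectors. For the hard-margin SVM without a bias term, an example with input $X_i$ and multiplier $\alpha_i$ gets weight $\exp(-c/(\alpha_i\|X_i\|^2))$, for any fixed $c>0$. With probability at least $1-\delta$, if the $m$ training examples are separable, then the error is at most $K_c(\text{total weight}+\ln(e/\delta))/m$, where $K_c$ depends only on $c$. Up to constant factors, this implies both the support vector counting bound and the logarithm-free radius-margin bound. It can be of order $1/m$ when every example is a support vector. We also prove that no nondecreasing weight that vanishes faster than all of these gives a bound of this form. The error bounds extend to soft-margin SVMs and all other convex margin losses, with examples below a preselected margin counted in full. An unregularized bias costs an additional term logarithmic in its size.

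**Keywords:** error bound, support vector machine, Lagrange multiplier, nearly uniform, leave-one-out

## 1. Introduction

The error bounds in this paper depend on how heavily an SVM relies on each of its training examples. Littlestone and Warmuth (1986) bounded error by the number of examples needed to rebuild a classifier. Bax (2008) observed that every superset of the $k$ support vectors rebuilds the same SVM. He used this to obtain, by *nearly uniform validation*, a bound of order $(k+\ln(1/\delta))/m$. For later bounds of this kind, see Bousquet et al. (2020), Hanneke and Kontorovich (2021), and Campi and Garatti (2023).

These bounds charge one unit for each support vector, however small its multiplier. They say nothing when every example is a support vector, which is common in high dimension (Hsu et al., 2021).

Margin bounds charge in proportion to the multiplier. For a hard-margin SVM with margin $\gamma$ and inputs of norm at most $R$, the ratio $R^2/\gamma^2$ equals $\sum_i\alpha_iR^2$. Hanneke and Kontorovich (2021, 2026) give a bound of order $(R^2/\gamma^2+\ln(1/\delta))/m$ for this SVM, which is the best possible order in terms of that ratio.

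Leave-one-out analysis suggests that both charges are much too high. For an SVM without a bias term, removing example $i$ lowers its margin by at most $\alpha_i\|X_i\|^2$ (Jaakkola and Haussler, 1999; see also Joachims, 2000, and Vapnik and Chapelle, 2000). So, in the hard-margin case, only examples with $\alpha_i\|X_i\|^2\ge1$ can be leave-one-out errors. However, this controls only the error averaged over training sets.

This paper determines how small the charge can be in a bound that holds with high probability for the trained SVM itself. For the hard-margin SVM without a bias term, let $a_i=\alpha_i\|X_i\|^2$. We prove that, for every $c>0$, with probability at least $1-\delta$,

$$\text{error}\le\frac{K_c}{m}\left(\sum_{i=1}^m e^{-c/a_i}+\ln\frac e\delta\right)\tag{1}$$

whenever the training examples are separable. We also prove a converse: every nondecreasing weight that can replace $e^{-c/a}$ in (1) is at least $e^{-c'/a}$ on $(0,1]$, for some $c'$.

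Bound (1) is computed from one training run and makes no assumption on the distribution. To see its effect, suppose every $a_i$ equals a fixed $a<1/2$. Then the counting bound is vacuous, and the margin bound does not decrease with $m$. The results here give error of order $(\ln(3/\delta)/m)^{1-2a}$.

The proof shows that examples with small multipliers can validate a classifier even though they helped to train it. We then average over validation sets, as Bax does. The counting step builds on the approach of Hanneke and Kontorovich (2026) to the margin bound: count withheld sets that are entirely misclassified, use the optimality conditions to control the variance of the solutions, and exchange variance for entropy. The new steps are to make this exchange over a continuous range of prices and to charge the result to individual examples through a martingale inequality. These steps produce the exponential weights and allow general convex losses. All proofs are given in full.

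Section 2 fixes the setting. Section 3 bounds the entropy of a withheld set by a sum over examples, and Section 4 bounds each term. Section 5 proves that training examples can validate. Section 6 derives the error bounds. Section 7 draws consequences and proves the converse. Section 8 gives a numerical example, and Section 9 lists open questions.

## 2. Setting, Notation, and Goal

Let $S=(X_1,Y_1),\dots,(X_m,Y_m)$ be drawn i.i.d. from a distribution $D$. Labels are in $\{-1,1\}$. Inputs are in a separable Hilbert space, which may be the feature space of a kernel. For a vector $w$, the *margin* of example $i$ is $s_i=Y_i\langle w,X_i\rangle$. The *error* of $w$ counts ties as mistakes:

$$E_D(w)=P_D(Y\langle w,X\rangle\le0).$$

Fix a convex loss $J:\mathbb R\to(-\infty,\infty]$, which may depend on $m$. Training minimizes $\frac12\|w\|^2+\sum_iJ(s_i)$. A *solution* is a vector $w$ with multipliers $\alpha_i$ that satisfy the optimality conditions

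$$w=\sum_i\alpha_iY_iX_i,\qquad-\alpha_i\in\partial J(s_i).\tag{2}$$

The hard-margin SVM has $J(s)=0$ for $s\ge1$ and $J(s)=\infty$ otherwise. The soft-margin SVM has $J(s)=C\max(0,1-s)$. Kernel logistic regression and regularized least squares are also included. There is no bias term except in Section 6.3.

A solution exists whenever $J$ is finite, and for the hard margin whenever the examples are separable. If the multipliers are not unique, fix any measurable rule for choosing them. Samples with no solution contribute zero to expectations and do not count as failures of a bound.

Choose a margin level $\rho>0$ and a constant $c>0$, independently of $S$. Define

$$\tau=\min(c,1),\qquad\Gamma=e^{2c+4\tau},\qquad A=1+2/\tau.$$

The *load* of example $i$ is

$$a_i=\max(\alpha_i,0)\,\|X_i\|^2/\rho .$$

With the convention $e^{-c/0}=0$, let

$$\varphi(a)=\begin{cases}\min\{1,\;20\,a\,e^{-c/a}\}&\text{if }0\le a\le\tau,\\ 1&\text{if }a>\tau.\end{cases}$$

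The *weight* of example $i$ is $\varphi_i=\varphi(a_i)$ if $s_i\ge\rho$, and $\varphi_i=1$ otherwise. The *weighted count* is

$$r=\varphi_1+\dots+\varphi_m .$$

For an SVM with $\rho\le1$, an example with $\alpha_i=0$ has weight zero. So $r$ is at most the number of support vectors. Our goal is to put $r$ in place of that number in error bounds.

## 3. Entropy of a Withheld Set

Fix a finite list of examples, indexed by two disjoint sets $Q$ and $W$. Consider a family of sets $B\subseteq W$. Suppose each $B$ comes with one solution $(w,\alpha)$ for the examples outside $B$, such that

$$s_i\le0\ \text{ for }i\in B,\qquad s_i\ge\rho\ \text{ for }i\in W\setminus B.\tag{3}$$

Set $\alpha_i=a_i=0$ for $i\in B$.

Draw $B$ from any distribution on the family. This is the only randomness in this section. Let $\xi_i$ indicate the event $i\in B$, and let $p_i=P(\xi_i=1)$. Say that $i$ *varies* if $0<p_i<1$. In that case, define

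$$\Delta_i=E[s_i\mid\xi_i=0]-E[s_i\mid\xi_i=1].$$

By (3), $\Delta_i\ge\rho$. Write $\operatorname{Var}(w)=E\|w-Ew\|^2$.

**Theorem 1** *We have*

$$\operatorname{Var}(w)\le\sum_{i\text{ varies}}p_i\,\Delta_i\,E[\alpha_i].\tag{4}$$

*Also, for each $i$ that varies,*

$$\operatorname{Var}(E[w\mid\xi_i])\ge p_i(1-p_i)\,\Delta_i^2/\|X_i\|^2.\tag{5}$$

**Proof** By (2),

$$\operatorname{Var}(w)=E\langle w,w-Ew\rangle=\sum_{i\in Q\cup W}\operatorname{Cov}(\alpha_i,s_i).$$

Subgradients of a convex function are monotone. So any two solutions that both train on example $i$ satisfy $(\alpha_i-\alpha_i')(s_i-s_i')\le0$. Hence the covariance conditional on $\xi_i=0$ is at most zero. The covariance conditional on $\xi_i=1$ is zero, since then $\alpha_i=0$.

An index that does not vary therefore contributes at most zero. For an index that varies, the law of total covariance gives

$$\operatorname{Cov}(\alpha_i,s_i)\le p_i(1-p_i)\,E[\alpha_i\mid\xi_i=0]\,\Delta_i=p_i\Delta_iE[\alpha_i].$$

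This proves (4). By the Cauchy–Schwarz inequality, the two conditional means of $w$ are at least $\Delta_i/\|X_i\|$ apart. This proves (5). ■

For $0<p<1$ and $t>0$, define

$$\ell(p)=\ln\frac8{\min(p,1-p)},\qquad F(t,p)=p\sqrt{\frac{\ell(p)}t}\;I\big(t<\ell(p)\big),$$

where $I$ is the indicator function. Let $F(t,0)=F(t,1)=0$.

The binary entropy $h$, in nats, satisfies

$$h(p)\le p(1-p)\,\ell(p).\tag{6}$$

To check this, assume by symmetry that $p\le1/2$, and write

$$\frac{h(p)}{p(1-p)}=\ln\frac1p+\frac{p}{1-p}\ln\frac1p+\frac1p\ln\frac1{1-p}.$$

The last two terms increase with $p$, and they sum to $\ln8$ at $p=1/2$.

The next proof bounds entropy by an integral of conditional variances. For a related identity for Gaussian channels, see Guo et al. (2005).

**Theorem 2** *For each $i\in W$, there are partitions of the family, indexed by $t\ge0$ and becoming finer as $t$ grows, with the following property. If $p_i(t)$ is the conditional probability of $\xi_i=1$ given the partition at $t$, then the entropy of $B$ satisfies*

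$$H(B)\le\sum_{i\in W}\int_0^\infty E\big[a_i\,F(t,p_i(t))\big]\,dt.$$

**Proof** Build a binary tree whose nodes, called cells, are subfamilies. The root is the support of $B$. In a cell $T$ with more than one member, compute $p_i$ and $\Delta_i$ conditionally on $T$. Give each index that varies in $T$ the price

$$\lambda_i(T)=\ell(p_i)\,\|X_i\|^2/\Delta_i^2 .$$

Split $T$ according to $\xi_i$ for an index of least price. Continue until all leaves are singletons.

Let $v(T)$ be the variance of $E[w\mid T,\xi_i]$ within $T$, for the index chosen at $T$. Let $\sigma(T)$ be the largest of the prices chosen at $T$ and its ancestors. Set $\sigma=\infty$ at leaves. By (5) and (6), the entropy of the split at $T$ is at most $\sigma(T)v(T)$. The chain rule gives

$$H(B)\le\sum_{T\text{ internal}}P(T)\,\sigma(T)\,v(T)=\int_0^\infty\sum_{T\text{ internal},\ \sigma(T)>\lambda}P(T)\,v(T)\,d\lambda.$$

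On each path from the root, take the first cell with $\sigma(T)>\lambda$. These cells form a partition $\mathcal P_\lambda$, which becomes finer as $\lambda$ grows. The inner sum runs over the internal nodes at or below these cells. So the law of total variance gives

$$H(B)\le\int_0^\infty E\big[\operatorname{Var}(w\mid\mathcal P_\lambda)\big]\,d\lambda.\tag{7}$$

Let $T\in\mathcal P_\lambda$, and suppose $i$ varies in $T$. The prices chosen above $T$ are at most $\lambda$, and $\sigma(T)>\lambda$. So the least price at $T$ exceeds $\lambda$, and hence $\lambda_i(T)>\lambda$. With $t=\lambda\rho^2/\|X_i\|^2$, this says

$$\Delta_i<\rho\sqrt{\ell(p_i)/t}.$$

Since $\Delta_i\ge\rho$, it follows that $t<\ell(p_i)$. Therefore

$$p_i\Delta_iE[\alpha_i\mid T]\le\frac{\rho^2}{\|X_i\|^2}\,F(t,p_i)\,E[a_i\mid T].$$

Apply (4) in each cell, and substitute into (7). In the term for $i$, change variables from $\lambda$ to $t$. The required partitions are $\mathcal P_{t\|X_i\|^2/\rho^2}$. An index with $X_i=0$ never varies and contributes nothing. ■

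## 4. Cost of a Single Example

Each integral in Theorem 2 can be paid for in two parts. An example pays a fixed amount when it is withheld. It pays an amount exponentially small in its inverse load when it is used for training.

**Theorem 3** *On a finite probability space, let $\xi\in\{0,1\}$ and $a\in[0,\tau]$ be random variables, with $a=0$ whenever $\xi=1$. Let $p(t)$ be the conditional probability of $\xi=1$ given a partition that becomes finer as $t$ grows. Then*

$$\int_0^\infty E\big[a\,F(t,p(t))\big]\,dt\le(2c+3.3\tau)\,P(\xi=1)+E\big[20\,a\,e^{-c/a}\big].$$

**Proof** Write $p=p(t)$ and $\ell=\ell(p)$. Note that $\ell\ge\ln16$.

*Cells with $1/2<p<1$.* The conditional mean of $a$ is at most $\tau(1-p)=8\tau e^{-\ell}$. Let $M(t)=\max(t,\ln16)$. If $F\neq0$, then $\ell\ge M(t)$, and $e^{-\ell}\sqrt\ell$ decreases on this range. So the conditional mean of $aF$ is at most

$$\tau\,p\cdot8e^{-M(t)}\sqrt{M(t)/t}.$$

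We have $Ep(t)=P(\xi=1)$ and

$$\int_0^\infty8e^{-M(t)}\sqrt{M(t)/t}\;dt=\ln16+\tfrac12<3.3.$$

So these cells contribute at most $3.3\,\tau P(\xi=1)$.

*Cells with $0<p\le1/2$.* Here $\ell=\ln(8/p)$. Define

$$G(t,p)=\frac{p\;I(t<\ell)}{\sqrt{t(\ell+1)}},$$

and let $G=0$ for other values of $p$. Since $\sqrt{\ell(\ell+1)}\le\ell+\frac12$,

$$aF\le cG+\big(a(\ell+\tfrac12)-c\big)_+\,G.\tag{8}$$

For the first term of (8), use the potential

$$\Psi(t,p)=\int_0^p\left(1-\sqrt{\frac t{\ln(8/u)}}\right)_+du,\qquad 0\le p\le1.$$

It is nonnegative and nonincreasing in $t$, and $\Psi(0,p)=p$. It is concave in $p$, because the integrand is nonincreasing in $u$. The mean of $\ln(8/u)$ over $0<u<p$ is $\ell+1$. So, where $G\ne0$, Jensen's inequality gives

$$-\partial_t\Psi(t,p)=\int_0^p\frac{du}{2\sqrt{t\ln(8/u)}}\ge\frac{G(t,p)}2 .$$

The partition changes at finitely many values of $t$. At those values, $E\Psi(t,p(t))$ cannot increase, because $p(t)$ is a martingale and $\Psi$ is concave in $p$. Between them, it decreases at rate at least $EG/2$. Hence

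$$\int_0^\infty E\big[cG(t,p(t))\big]\,dt\le2c\,P(\xi=1).$$

For the second term of (8), fix an outcome with $a>0$. Let $x=c/a$ and $y=\ell+\frac12-x$. The term vanishes unless $y>0$ and $t<\ell$. In that case it equals

$$8\sqrt e\;a\,e^{-x}\cdot\frac{y\,e^{-y}}{\sqrt{t(\ell+1)}}.\tag{9}$$

For $t\le x+\frac12$, use $ye^{-y}\le1/e$ and $\ell+1>x+\frac12$. The fraction in (9) integrates over this range to at most $2/e$.

For $t>x+\frac12$, we have $t(\ell+1)>1$ and $y>t+\frac12-x>1$. Since $ye^{-y}$ decreases for $y\ge1$, the fraction integrates over this range to at most $\int_1^\infty ye^{-y}dy=2/e$.

So (9) integrates to at most $(32/\sqrt e)\,ae^{-c/a}\le20\,ae^{-c/a}$. Take expectations, and add the three contributions. ■

## 5. Validation by Training Examples

We first turn the entropy bound into a count. Fix examples indexed by $Q\cup W$. For each $B\subseteq W$, fix one solution for the examples outside $B$, if there is one. Let $\varphi_i^B$ be its weights. Call $B$ *missed* if that solution exists and has $s_i\le0$ for all $i\in B$.

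**Theorem 4** *For every integer $j\ge0$,*

$$\sum_{B\text{ missed},\ |B|=j}\ \ \prod_{i\in W\setminus B}(1-\varphi_i^B)\le e^{(2c+3.3\tau)j}.$$

**Proof** Let $Z$ be the sum, and assume $Z>0$. Draw $B$ with probability proportional to its term.

If the term for $B$ is positive, then every $i\in W\setminus B$ has weight less than one. So $s_i\ge\rho$, $a_i\le\tau$, and $\varphi_i^B=20a_ie^{-c/a_i}$. Thus (3) holds, and Theorems 2 and 3 apply. Since $\sum_iP(\xi_i=1)=j$, they give

$$H(B)\le(2c+3.3\tau)j+E\sum_{i\in W\setminus B}\varphi_i^B.$$

By the choice of distribution,

$$\ln Z=H(B)+E\sum_{i\in W\setminus B}\ln(1-\varphi_i^B).$$

Now use $\ln(1-u)\le-u$. ■

Return to the random sample $S$ and its solution $w$. Define the *scaled error*

$$\varepsilon=E_D(w)/\Gamma,$$

which is less than one.

A classifier with error $\varepsilon$ passes $v$ independent tests with probability $(1-\varepsilon)^v$. The next theorem is a counterpart for examples used in training, with $1-\varphi_i$ in the role of passing test $i$.

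**Theorem 5** *For every fixed $V\subseteq\{1,\dots,m\}$,*

$$E\left[(1-\varepsilon)^{-|V|}\prod_{i\in V}(1-\varphi_i)\right]\le A,$$

*where the expectation is over $S$.*

**Proof** Let $v=|V|$, and draw $j$ more examples from $D$. Let $W$ index those examples together with $V$, and let $Q$ index the rest of $S$.

For each $B\subseteq W$ of size $j$, place the examples of $W\setminus B$, in order, in the positions $V$. Train on the resulting sequence. That sequence is distributed as $S$, and the examples in $B$ are independent of it. So each $B$ contributes $E[E_D(w)^j\prod_{i\in V}(1-\varphi_i)]$ to the expected sum in Theorem 4. Dividing by $\Gamma^j$ gives

$$\binom{v+j}j\,E\left[\varepsilon^j\prod_{i\in V}(1-\varphi_i)\right]\le e^{-0.7\tau j}.$$

Sum over $j\ge0$. On the left,

$$\sum_j\binom{v+j}j\varepsilon^j=(1-\varepsilon)^{-v-1}\ge(1-\varepsilon)^{-v}.$$

On the right, $1/(1-e^{-0.7\tau})\le1+1/(0.7\tau)\le A$. ■

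## 6. Weighted Counts and Nearly Uniform Validation

Section 6.1 recalls the bound for unweighted counts. Section 6.2 proves the bounds for weighted counts, and Section 6.3 adds a bias term.

### 6.1 Review of the Support Vector Counting Bound

For integers $k\le q<m$, let

$$f(k,q)=\binom{m-k}{q-k}\Big/\binom mq,\qquad\beta(k,q,\delta)=1-\big(\delta f(k,q)\big)^{1/(m-q)}.$$

Here $f(k,q)$ is the fraction of validation sets of size $m-q$ that avoid $k$ given examples. For fixed $q$, Bax (2008) gives the following bound. With probability at least $1-\delta$, an SVM whose retained set (its support vectors and training errors) has size $k\le q$ has error at most $\beta(k,q,\delta)$.

### 6.2 Bounds Based on the Weighted Count

Let $\operatorname{kl}(p\,\|\,u)=p\ln\frac pu+(1-p)\ln\frac{1-p}{1-u}$.

**Theorem 6** *Fix $J$, $\rho$, $c$, and $\delta\in(0,1)$. For every distribution $D$, each of the following statements holds with probability at least $1-\delta$ over $S$.*

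*(a) For a fixed integer $q<m$: if $\lceil r\rceil\le q$, then*

$$E_D(w)\le\Gamma\,\beta(\lceil r\rceil,q,\delta/A).$$

*(b) For a fixed $\theta\in(0,1)$: if $r<m$, then*

$$E_D(w)\le\frac{\Gamma}{\theta(m-r)}\left(r\ln\frac1{1-\theta}+\ln\frac A\delta\right).$$

*(c) Either $E_D(w)\le\Gamma r/m$, or*

$$\operatorname{kl}\left(\frac rm\,\Big\|\,\frac{E_D(w)}\Gamma\right)\le\frac1m\ln\frac{A(m+1)}\delta.$$

**Proof** (a) Consider the average of $\prod_{i\in V}(1-\varphi_i)$ over all $V$ of size $m-q$. As a function of any two of the factors $u$ and $u'$, it has the form $g_0+g_1(u+u')+g_2uu'$ with $g_2\ge0$. So moving two factors apart, with their sum fixed, cannot increase it.

Do this until at most one factor is strictly between zero and one. Then $m-\lceil r\rceil$ factors equal one. Hence the average is at least $f(\lceil r\rceil,q)$, which we take to be zero if $\lceil r\rceil>q$. Averaging Theorem 5 over $V$ gives

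$$E\big[f(\lceil r\rceil,q)\,(1-\varepsilon)^{-(m-q)}\big]\le A.$$

Apply Markov's inequality, and solve for $\varepsilon$.

(b) Put each index in $V$ independently with probability $\theta$. Averaging Theorem 5 gives

$$E\prod_{i=1}^m\left[\varphi_i(1-\theta)+(1-\varphi_i)\left(1-\theta+\frac\theta{1-\varepsilon}\right)\right]\le A.$$

Apply the weighted arithmetic-geometric mean inequality to each factor. This gives $E\,N(\theta)\le A$, where

$$N(\theta)=(1-\theta)^r\left(1-\theta+\frac\theta{1-\varepsilon}\right)^{m-r}.$$

The same inequality shows that $1-\theta+\theta/(1-\varepsilon)\ge(1-\varepsilon)^{-\theta}\ge e^{\theta\varepsilon}$. Markov's inequality now gives (b).

(c) The function $N(\theta)^{1/m}$ is a weighted geometric mean of nonnegative affine functions. So it is concave on $[0,1]$, and it lies above the tent function with the same peak. Hence

$$\int_0^1N(\theta)\,d\theta\ge\frac{\max_\theta N(\theta)}{m+1}.$$

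If $\varepsilon>r/m$, then $\theta=1-r/(m\varepsilon)$ gives $N(\theta)=\exp(m\operatorname{kl}(r/m\,\|\,\varepsilon))$. The integral has expectation at most $A$, so Markov's inequality gives (c). ■

Part (a) is Bax's bound for the weighted count, at the price of $\Gamma$ and $A$. Part (c) has the form of a test set bound with $r$ mistakes in $m$ trials. The factor $\Gamma$ tends to one as $c\to0$.

Setting $\theta=1/2$ in (b) gives a simpler form:

$$E_D(w)\le\frac{4\Gamma}m\left(r+\ln\frac A\delta\right).\tag{10}$$

This follows from (b) when $r\le m/2$. Otherwise its right side exceeds one.

### 6.3 Training with a Bias Term

Now let margins be $s_i=Y_i(\langle w,X_i\rangle+b)$, with $b$ unregularized, and include $b$ in the definition of error. A solution satisfies (2) and $\sum_i\alpha_iY_i=0$.

**Theorem 7** *With a bias term, Theorem 6 holds if every load is doubled and $A$ is replaced by $2A(2+4|b|/\rho)^2$.*

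**Proof** Fix an interval of length $\rho/4$. Treat samples whose bias is outside the interval as having no solution.

Inequality (4) is unchanged, because

$$\sum_i\operatorname{Cov}(\alpha_i,Y_ib)=\operatorname{Cov}\Big(\sum_i\alpha_iY_i,\;b\Big)=0.$$

The two conditional means of $Y_i\langle w,X_i\rangle$ differ by at least $\Delta_i-\rho/4\ge3\Delta_i/4$. Since $(3/4)^2>1/2$, inequality (5) holds with $2\|X_i\|^2$ in place of $\|X_i\|^2$. With that replacement, the proofs of Theorems 2 through 6 apply unchanged.

Now use the intervals $[n\rho/4,(n+1)\rho/4)$ and their negatives, for integers $n\ge0$. Allow each one failure probability $\delta/(2(n+1)(n+2))$. These sum to $\delta$, and an interval containing $b$ has $n\le4|b|/\rho$. ■

## 7. Analysis

This section compares the weighted count with other quantities used in error bounds. It then shows that the exponential form of the weights cannot be improved.

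### 7.1 Comparison with Counts, Margins, and Stability

For the hard-margin SVM, take $\rho=1$. Every training margin is then at least $\rho$. For all $a\ge0$,

$$\varphi(a)\le\max(20,e^{c/\tau})\,e^{-c/a}.$$

So (10) proves (1). Each support vector contributes at most one to the sum in (1), so this includes the counting bound up to a constant factor.

For $c=1/8$, we have $\varphi(a)\le8a$. If the training inputs have norm at most $R$, then

$$r\le8R^2\sum_i\alpha_i=8R^2\|w\|^2.$$

So (10) also includes the logarithm-free radius-margin bound.

Next, let $J$ be $C$-Lipschitz, as for the soft-margin SVM. Then $|\alpha_i|\le C$, so

$$\frac rm\le\frac{|\{i:s_i<\rho\}|}m+\varphi\left(\frac{CR^2}\rho\right).$$

Uniform stability bounds for the ramp loss (Bousquet and Elisseeff, 2002) add to the training margin error a term at least linear in $CR^2/\rho$. Here the corresponding term is exponentially small in $\rho/(CR^2)$, at the price of the factor $\Gamma$.

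Larger values of $c$ give vanishing bounds even when the loads do not tend to zero.

**Theorem 8** *Fix $J$, $\rho$, and $0<a<1/2$, and let $L=\ln(3/\delta)$. With probability at least $1-\delta$, if all training margins are at least $\rho$ and all loads are at most $a$, then*

$$E_D(w)\le10e^6\,(L/m)^{1-2a}.$$

**Proof** The claim is trivial if $L>m$. Otherwise, take $c=1+a\ln(m/L)$. Then $\tau=1$, $A=3$, and $\Gamma=e^6(m/L)^{2a}$. Under the stated conditions,

$$r\le20\,m\,a\,e^{-c/a}=20\,a\,e^{-1/a}L\le1.4L.$$

Substitute into (10). ■

### 7.2 Smallest Possible Weights

Call a nondecreasing function $\psi:[0,\infty)\to[0,1]$ *valid* if there is a constant $K$ with the following property. For all $D$, $m$, and $\delta$, the hard-margin SVM satisfies

$$E_D(w)\le\frac Km\left(\sum_{i=1}^m\psi(\alpha_i\|X_i\|^2)+\ln\frac e\delta\right)\tag{11}$$

with probability at least $1-\delta$.

**Theorem 9** *A nondecreasing $\psi:[0,\infty)\to[0,1]$ is valid if and only if there is a $c>0$ such that $\psi(a)\ge e^{-c/a}$ for all $0<a\le1$.*

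**Proof** If the condition holds, then $\psi(a)\ge e^{-c}e^{-c/a}$ for all $a\ge0$. So (1) shows that $\psi$ is valid.

Conversely, suppose (11) holds with constant $K$. Choose an integer $\Lambda\ge3$ with

$$\Lambda/2\ge K(\ln(e\Lambda)+6).$$

For a positive integer $n$, set

$$y=\Lambda n,\qquad\pi=e^{-y}(e\Lambda)^n,\qquad N=\lfloor1/(2\pi)\rfloor,\qquad m=Ny.$$

Since $1/\pi$ grows exponentially in $n$, we have $N\ge y+1$ and $N\ge1/(4\pi)$ for all $n$ at least some $n_0$. Fix such an $n$.

Let $e_1,\dots,e_N,f_1,\dots,f_{m^2}$ be orthonormal. Give all examples the same label, and let

$$X=(e_k+f_{k'})/\sqrt2,$$

with $k$ and $k'$ independent and uniform. This distribution is separable. Call $k$ the *cluster* of the example.

Consider the event that one cluster is absent from $S$, every other cluster has more than $n$ examples, and all values of $k'$ in $S$ are distinct.

A given cluster is absent with probability $(1-1/N)^{Ny}\ge e^{-y-1}$. Given this, each other cluster has a binomial number of examples with mean at least $y$. By the Chernoff bound, that number is at most $n$ with probability at most $\pi$. So, with conditional probability at least $1/2$, all these numbers exceed $n$. Independently, the values of $k'$ are distinct with probability at least $1/2$.

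The $N$ choices of absent cluster give disjoint events. So our event has probability at least

$$\frac N4e^{-y-1}\ge\frac{(e\Lambda)^{-n}}{16e}.$$

Take $\delta=(e\Lambda)^{-n}/50$, which is smaller. Then (11) holds for some sample in the event.

For that sample, the inputs are linearly independent unit vectors. Distinct inputs have inner product $1/2$ within a cluster and zero across clusters. So the multipliers are unique, and in a cluster of size $u$ they all equal $2/(u+1)\le2/n$.

A new example from the absent cluster, with a new value of $k'$, has margin zero. So $E_D(w)\ge1/(2N)$. Substituting into (11) gives

$$\Lambda n/2\le K\big(m\,\psi(2/n)+n\ln(e\Lambda)+5\big).$$

By the choice of $\Lambda$, we get $m\psi(2/n)\ge6n-5\ge1$. Since $m\le ye^y\le e^{2\Lambda n}$,

$$\psi(2/n)\ge e^{-2\Lambda n}\qquad\text{for all }n\ge n_0.$$

For $0<a\le1$, take $n=\max(n_0,\lceil2/a\rceil)\le(n_0+3)/a$. Monotonicity gives $\psi(a)\ge e^{-2\Lambda(n_0+3)/a}$. ■

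In particular, the leave-one-out weight $I(a\ge1)$ is not valid. Neither is any weight that ignores all loads below a positive threshold. These conclusions also hold if ties are assigned a fixed label, since we can give all examples the opposite label.

## 8. A Numerical Example

Let $X=Y(\sqrt\eta\,e_0+\sqrt{1-\eta}\,f_k)$, where $e_0,f_1,f_2,\dots$ are orthonormal. Let $k$ be uniform on a range so large that the sample has no repeats with probability close to one.

For such a sample, every example is a support vector of the hard-margin SVM, with load $a=1/(1+(m-1)\eta)$. Also, $R^2\|w\|^2/m=a$.

Table 1 evaluates Theorem 6(b) with $\rho=1$, $c=1/8$, $\theta=1/2$, and $\delta=0.01$. The radius-margin column is the bare ratio, before the constant factor that a high-probability bound would add.

| Load $a$ | Support vectors | $R^2\Vert w\Vert^2/m$ | Weighted count $r$ | Theorem 6(b) |
|---|---|---|---|---|
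| 0.05 | 100,000 | 5% | 8,208 | 26.3% |
| 0.02 | 100,000 | 2% | 77.2 | 0.26% |
| 0.01 | 100,000 | 1% | 0.075 | 0.032% |

Table 1: Error Bounds for $m=100{,}000$ Examples

The counting bound is vacuous in every row. The constants in the weighted count dominate in the first row, and the exponential decay dominates in the others.

Asymptotically, take $a=c/\ln m$ with $c$ fixed. The radius-margin ratio then gives order $1/\ln m$, while (10) gives order $\ln(e/\delta)/m$.

## 9. Discussion

Theorem 9 determines the form of the best weights, but not the best constants. When all support vectors have large loads, the unweighted bound is better by about the factor $\Gamma$. It would be useful to have one bound that is never worse than the unweighted bound and still discounts small loads exponentially. A related question is whether the range $a<1/2$ in Theorem 8 can be extended toward the leave-one-out threshold $a<1$.

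The load uses $\|X_i\|^2$, which ignores how strongly the other examples constrain the solution. The span of Vapnik and Chapelle (2000) accounts for this. The proof of Theorem 1 discards nonpositive covariances that carry similar information. Keeping them might give a high-probability form of the span bound.

The kernel, loss, $\rho$, and $c$ are fixed before the sample is drawn. A sum bound allows selection from a finite or countable list. Continuous tuning is not covered.

Finally, the proofs use the optimality conditions only through Theorem 1. Any training method that satisfies inequalities like (4) and (5) has bounds of the same kind. Multiclass SVMs and methods with non-Euclidean regularizers are natural candidates.
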